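\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title{Sharp Bounds on Counting Statistics and Log-Determinants\\ in Unitary Chaotic Cavities from Free Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a basic large-$N$ formula of random matrix theory is a rigorous bound at every matrix size. If $A$ and $B$ are positive definite $N\times N$ matrices and $U$ is Haar unitary, the mean of $\log\det(A+UBU^\dagger)$ is at least the value predicted by free probability, and exceeds it by at most $1/2$. The logarithm is not divided by $N$, nothing else is assumed about the spectra, and both constants are optimal. For $K$ independently rotated summands the excess lies between $0$ and $(K-1)/2$. As a consequence, for a chaotic cavity with any number of ideal leads and $\beta=2$, the semiclassical cumulant generating function at each energy underestimates the ensemble average by at most $1/2$ and never overestimates it. For two ideal leads and $\beta=2$, we also show that each integer moment of order $m\geq2$ of the transmission eigenvalues lies strictly below its large-$N$ approximation.
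\end{abstract}

\section{Introduction}

A chaotic cavity attached to ideal leads is described by a random scattering matrix $S$, whose size $N$ is the total number of open channels \cite{beenakker,FS}. We assume throughout that time-reversal symmetry is broken ($\beta=2$), so that $S$ is Haar distributed on $U(N)$. Averages are denoted by $\langle\cdot\rangle$.

For two leads with $N_1$ and $N_2$ channels, put $N=N_1+N_2$, $n=\min(N_1,N_2)$ and $\mu=|N_1-N_2|$. The mean density of the $n$ transmission eigenvalues is given in terms of Jacobi polynomials by \cite{araujo,vivo}:
\begin{equation}\label{rho}
\rho(x)=x^\mu\sum_{l=0}^{n-1}(2l+\mu+1)\{P_l^{(\mu,0)}(1-2x)\}^2,\qquad 0<x<1.
\end{equation}
In practice it is often replaced by its large-$N$ form:
\begin{equation}\label{rhoinf}
\rho_\infty(x)=\frac{N}{2\pi x}\sqrt{\frac{x-\mu^2/N^2}{1-x}},\qquad \mu^2/N^2<x<1.
\end{equation}
Vivo and Vivo \cite{vivo} computed the moments $M_m=\int x^m\rho(x)\,dx$ and tabulated them next to the values $M_m^\infty=\int x^m\rho_\infty(x)\,dx$ obtained by Novaes \cite{novaes1}. In all five rows of their table the exact value is the smaller one. This suggests a general question. Are large-$N$ formulas \emph{bounds} at finite $N$, and how wrong can they be in the worst case?

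The natural setting for this question is wider than the Jacobi ensemble. With several leads, or at positive temperature, the statistics of the transferred charge is generated by a quantity of the form $\log\det(A+S^\dagger BS)$, where $A$ and $B$ are positive matrices with many distinct eigenvalues \cite{levitov}. The mutual information of a multi-antenna channel has a similar form. Let $\sigma_A$ denote the normalized eigenvalue distribution of $A$. The large-$N$ approximation replaces the spectrum of $A+S^\dagger BS$ by the free convolution $\sigma_A\boxplus\sigma_B$ \cite{voiculescu,MS}.

The earlier work closest to our question falls into four groups:
\begin{enumerate}
\item For the classical ensembles there are exact moment formulas and recurrences \cite{vivo,novaes2,MezSimm,ledoux,CMOS}. Hutn\'ik \cite{hutnik} has recently compared fractional moments of Laguerre ensembles across dimensions. These results rely on orthogonal polynomials.
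\item For general $A$ and $B$, rates of convergence to the free limit are known \cite{BES,parraud}. The constants depend on the norms of the matrices, and on the regularity of the spectrum or of the test function. The sign of the error is not determined.
\item For correlated Gaussian channels, the large-$N$ formula for the mean log-determinant has error $O(1/N)$, provided that the dimensions are comparable and the signal-to-noise ratio and correlation matrices stay bounded \cite{hachem}.
\item The mean \emph{determinant} is a finite free convolution \cite{MSS}, and the theory of stable polynomials gives lower bounds for such expressions \cite{GL}. Jensen's inequality points the wrong way for these to yield a lower bound on the mean logarithm.
\end{enumerate}
To our knowledge, neither the sign of the error for general spectra nor an error bound independent of the matrices was known. Our main result supplies both.

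\begin{theorem}\label{main}
Let $N\geq1$ and $K\geq2$. Let $A_1,\dots,A_K$ be positive definite $N\times N$ matrices and $U_1,\dots,U_K$ independent Haar unitary matrices. Put
\[
\Phi=\Big\langle\log\det\sum_{k=1}^KU_kA_kU_k^\dagger\Big\rangle,\qquad
\Psi=N\int\log x\;d(\sigma_{A_1}\boxplus\dots\boxplus\sigma_{A_K})(x).
\]
Then
\begin{equation}\label{mainineq}
0\leq\Phi-\Psi\leq\frac{K-1}{2}.
\end{equation}
Equality holds on the left if and only if at most one $A_k$ is not a multiple of the identity. For $K=2$, no constant smaller than $1/2$ is valid for all $N$.
\end{theorem}

Both $\Phi$ and $\Psi$ are typically of order $N$, and they are unbounded even at fixed $N$. The multiplicative version of the theorem is as follows.

\begin{corollary}\label{mult}
Let $A,B$ be positive semidefinite $N\times N$ matrices, let $U$ be Haar unitary, and put $T=A^{1/2}UBU^\dagger A^{1/2}$. For every real $z$ with $1+z\|A\|\|B\|>0$,
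\begin{equation}\label{Dz}
D(z):=\langle\log\det(1+zT)\rangle-N\int\log(1+zx)\,d(\sigma_A\boxtimes\sigma_B)(x)
\quad\text{satisfies}\quad 0\leq D(z)\leq\tfrac12.
\end{equation}
\end{corollary}

When $A$ and $B$ project onto the two leads of a cavity, $D(z)=\int\log(1+zx)(\rho-\rho_\infty)\,dx$. In this case the moments can also be compared one by one, which accounts for the table in \cite{vivo}.

\begin{theorem}\label{moments}
For two ideal leads, $\beta=2$ and all $N_1,N_2\geq1$,
\[
1=\frac{M_1}{M_1^\infty}>\frac{M_2}{M_2^\infty}>\frac{M_3}{M_3^\infty}>\cdots.
\]
\end{theorem}

The paper has three parts:
\begin{itemize}
\item The lower bound in \eqref{mainineq} comes from a minimum principle. At a minimum of $\Phi-\Psi$, certain covariances must be nonnegative, while a weighted sum of them vanishes identically (Section~\ref{lower}).
\item The upper bound comes from an exact representation by Cholesky pivots. It bounds the error by an average of harmonic measures, whose extremal value is $1/2$ (Section~\ref{upper}).
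\item We then prove optimality and derive consequences for counting statistics, moments of real order and Gaussian channels (Section~\ref{cons}). Theorem~\ref{moments} is proved in Section~\ref{mom}.
\end{itemize}

\section{A lower bound from a minimum principle}\label{lower}

We may take $A_k=\mathrm{diag}(a_{k1},\dots,a_{kN})$. The free value $\Psi$ has the following standard description, which is derived in the Appendix.

\begin{lemma}\label{free}
There are unique numbers $g>0$ and $w_k>-\min_ia_{ki}$ such that
\begin{equation}\label{sub}
\frac1N\sum_{i=1}^N\frac1{a_{ki}+w_k}=g\quad(1\leq k\leq K),\qquad
\sum_{k=1}^Kr_k=\frac1g,\quad\text{where } r_k:=\frac1g-w_k.
\end{equation}
All $r_k$ are positive. The function $\Psi$ is smooth in the variables $a_{ki}>0$, and
\begin{equation}\label{Psi}
\Psi=-N\log g+\sum_{k,i}\log\big[g(a_{ki}+w_k)\big],\qquad
\frac{\partial\Psi}{\partial a_{ki}}=\frac1{a_{ki}+w_k}.
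\end{equation}
\end{lemma}

Let $H=\sum_kU_kA_kU_k^\dagger$ and $G^{(k)}=U_k^\dagger H^{-1}U_k$. The function $\Phi$ is also smooth, with
\begin{equation}\label{gamma}
\frac{\partial\Phi}{\partial a_{ki}}=\gamma_{ki}:=\langle G^{(k)}_{ii}\rangle>0.
\end{equation}
We need a Schwinger--Dyson identity of the kind used by Pastur and Vasilchuk \cite{PV}. It is important not to sum it over the indices.

\begin{lemma}\label{SD}
Put $v_{ki}=1/\gamma_{ki}-a_{ki}$. If $a_{ki}\neq a_{kj}$, then
\begin{equation}\label{cov}
\Cov\big(G^{(k)}_{ii},G^{(k)}_{jj}\big)=\gamma_{ki}\gamma_{kj}\,\frac{v_{kj}-v_{ki}}{a_{kj}-a_{ki}}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$. Then $G=(A+H')^{-1}$, where the law of $H'$ is invariant under unitary conjugation. Conjugating $H'$ by $e^{tX}$ and differentiating at $t=0$ gives $\langle G[X,H']G\rangle=0$ for skew-Hermitian $X$. By complex linearity this holds for every matrix $X$. Since $G[X,A+H']G=GX-XG$, we obtain
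\[
\langle GX-XG\rangle=\langle G[X,A]G\rangle.
\]
Take for $X$ the matrix unit $E_{ij}$. The $(i,j)$ entry reads $\gamma_i-\gamma_j=(a_j-a_i)\langle G_{ii}G_{jj}\rangle$. Divide by $a_j-a_i$ and subtract $\gamma_i\gamma_j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Fix $0<\alpha_-<\alpha_+$, and consider any point at which $\Phi-\Psi$ attains its minimum over the box $[\alpha_-,\alpha_+]^{KN}$.

Suppose that $a_{ki}<a_{kj}$ at this point. We can increase $a_{ki}$ without leaving the box, so the corresponding derivative of $\Phi-\Psi$ is nonnegative. By \eqref{Psi} and \eqref{gamma}, this says that $v_{ki}\leq w_k$. We can also decrease $a_{kj}$, which gives $v_{kj}\geq w_k$. Hence the covariance \eqref{cov} is nonnegative.

For each distinct eigenvalue $a$ of $A_k$, put
\[
Y_{k,a}=\sum_{i:\,a_{ki}=a}G^{(k)}_{ii}.
\]
We have just shown that $\Cov(Y_{k,a},Y_{k,a'})\geq0$ for $a\neq a'$. For $a=a'$ this covariance is a variance, so it too is nonnegative. On the other hand,
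\[
\sum_{a'}Y_{k,a'}=\tr H^{-1}\quad\text{for every }k,\qquad
\sum_k\sum_aa\,Y_{k,a}=\tr HH^{-1}=N.
\]
Therefore
\begin{equation}\label{sumrule}
\sum_k\sum_{a,a'}a\,\Cov(Y_{k,a},Y_{k,a'})=\Cov(N,\tr H^{-1})=0.
\end{equation}
Every term of \eqref{sumrule} must vanish. In particular $\tr H^{-1}$ has variance zero. By continuity, it takes the same value for all $U_1,\dots,U_K$.

This forces all the $A_k$ but at most one to be scalar. Indeed, suppose that $A_1$ and some other $A_k$ are not scalar. Choose permutation matrices $U_k$ that sort every spectrum in increasing order. Then $H$ is diagonal. Its first and last entries are $x+y$ and $x'+y'$, where $x<x'$ come from $A_1$ and $y<y'$ from the other summands. Exchanging $x$ and $x'$ changes $\tr H^{-1}$, since strict convexity gives
\[
\frac1{x+y}+\frac1{x'+y'}>\frac1{x'+y}+\frac1{x+y'}.
\]

If at most one $A_k$ is non-scalar, the spectrum of $H$ and the free convolution are the same translate of one spectrum, so $\Phi=\Psi$. Thus the minimum over every box is zero, and it is attained only in this case.
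\end{proof}

\section{An upper bound from Cholesky pivots}\label{upper}

The $i$-th pivot of a positive definite matrix is the ratio of its leading principal minors of orders $i$ and $i-1$. For positive definite $B$, let $d_i(B)$ be the $i$-th pivot of $VBV^\dagger$, with $V$ Haar unitary. It lies between the extreme eigenvalues of $B$. With $\log_+x=\max(\log x,0)$, define:
\begin{equation}\label{Rdef}
R(B)=\sum_{i=1}^N\langle\log_+d_i(B)\rangle.
\end{equation}

We use the Gelfand--Naimark formula \cite{GN,KK}. If $B$ has distinct eigenvalues $b_1,\dots,b_N$, then for complex $s_1,\dots,s_N$, with removable singularities filled in:
\begin{equation}\label{GN}
\Big\langle\prod_id_i(B)^{s_i}\Big\rangle
=\frac{\det[b_j^{\,s_i+N-i}]}{\det[b_j^{\,N-i}]}\prod_{i<l}\frac{l-i}{s_i-s_l+l-i}.
\end{equation}
Set $s_i=s$, set the other exponents to zero, and expand the determinant along row $i$. With $(x)_l=x(x+1)\cdots(x+l-1)$, the result is:
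\begin{equation}\label{pivot}
\langle d_i(B)^s\rangle=\frac{(i-1)!\,(N-i)!}{(1-s)_{i-1}(1+s)_{N-i}}\sum_j\ell_{ij}b_j^s,\qquad
\ell_{ij}=\frac{(-1)^{i-1}b_j^{N-i}\,e^{(j)}_{i-1}}{\prod_{l\neq j}(b_j-b_l)}.
\end{equation}
Here $e^{(j)}_{i-1}$ is the elementary symmetric polynomial of degree $i-1$ in the $b_l$ with $l\neq j$. Note that $\sum_i\ell_{ij}=1$, and that $\ell_{ij}$ is unchanged when $B$ is rescaled.

\subsection{Removing one summand}

\begin{lemma}\label{remove}
For positive definite $X,B$, Haar unitary $U$ and any $r>0$,
\begin{equation}\label{step}
\langle\log\det(X+UBU^\dagger)\rangle\leq\log\det(X+r)+R(B/r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_i>0$ have density proportional to $y^{N-i}(1+y)^{-N-1}$, and let $\eta>0$ have density $(1+y)^{-2}$. Take them independent of all matrices. For imaginary $s$,
\[
\langle\eta_i^s\rangle=\frac{\Gamma(N-i+1+s)\Gamma(i-s)}{(N-i)!\,(i-1)!},\qquad
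\langle\eta^s\rangle=\Gamma(1+s)\Gamma(1-s).
\]
Thus \eqref{pivot} gives $\sum_i\langle(\eta_id_i(B))^s\rangle=\sum_j\langle(\eta b_j)^s\rangle$. By uniqueness of Fourier transforms, the laws of the $\eta_id_i(B)$ and the laws of the $\eta b_j$ have the same sum. Since $\langle\log_+(\eta b)\rangle=\log(1+b)$, we get the identity
\begin{equation}\label{tropical}
\log\det(1+B)=\sum_i\big\langle\log_+\big(\eta_id_i(B)\big)\big\rangle.
\end{equation}
By continuity it holds for every positive definite $B$.

Pivots multiply under products of rotated matrices, a fact familiar from the theory of Lyapunov exponents \cite{newman}. To see this, let $A$ be positive definite, and write $VA^{1/2}=LQ$ with $L$ lower triangular and $Q$ unitary. Then $LL^\dagger=VAV^\dagger$ and
\[
VA^{1/2}UBU^\dagger A^{1/2}V^\dagger=L\,(QU)B(QU)^\dagger L^\dagger,
\]
where $QU$ is Haar and independent of $L$. The $i$-th pivot of this matrix therefore has the law of $d_i(A)d_i(B)$, with independent factors.

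Now apply \eqref{tropical}, then $\log_+(xy)\leq\log_+x+\log_+y$, and then \eqref{tropical} again:
\[
\langle\log\det(1+A^{1/2}UBU^\dagger A^{1/2})\rangle
=\sum_i\big\langle\log_+\big(\eta_id_i(A)d_i(B)\big)\big\rangle
\leq\log\det(1+A)+R(B).
\]
Replace $(A,B)$ by $(rX^{-1},B/r)$ and add $\log\det X$ to both sides.
\end{proof}

\subsection{An integral formula for $R$}

For $B$ with distinct positive eigenvalues, put
\[
c_j=b_j-1,\qquad F(p)=\det(1-p+pB)=\prod_j(1+pc_j).
\]
The polynomial $F$ is positive on $[0,1]$, and $F(0)=1$. Its zeros $-1/c_j$ are negative for $c_j>0$ and larger than $1$ for $c_j<0$. The next formula is closely related to the eigenvalue density of $UB^{1/2}$ computed by Wei and Fyodorov \cite{WF}; see also \cite{KK}. We derive it directly from \eqref{pivot}.

\begin{lemma}\label{Rformula}
For such $B$,
\begin{equation}\label{Rres}
R(B)=\int_0^1dp\sum_{j:\,c_j>0}\ \Res_{q=-1/c_j}\frac{F(p)}{F(q)(p-q)^2}.
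\end{equation}
\end{lemma}

\begin{proof}
Define $\phi_i(x)=0$ for $x\leq1$, and for $x>1$ put
\[
\phi_i(x)=(-1)^{i-1}\int_1^x(u-1)^{i-1}(1-u/x)^{N-i}\,\frac{du}u.
\]
This is a Mellin convolution. For $\operatorname{Re}s>N$, two beta integrals give
\[
\int_0^\infty\phi_i(x)x^{-s-1}dx=\frac1{s^2}\,\frac{(i-1)!\,(N-i)!}{(1-s)_{i-1}(1+s)_{N-i}}.
\]
Also $\int_0^\infty\log_+(td)\,t^{-s-1}dt=d^s/s^2$ for $d>0$. By \eqref{pivot}, the functions $R(tB)$ and $\sum_{i,j}\ell_{ij}\phi_i(tb_j)$ of $t$ have the same Mellin transform. Both are continuous, vanish for small $t$ and grow at most polynomially, so they coincide.

Put $t=1$, substitute $u=1+pc_j$, and use
\[
\sum_ie^{(j)}_{i-1}p^{i-1}(1-p)^{N-i}=\prod_{l\neq j}(1+pc_l).
\]
We obtain
\[
R(B)=\sum_{j:\,c_j>0}\frac{c_j^N}{\prod_{l\neq j}(c_j-c_l)}\int_0^1\frac{F(p)\,dp}{(1+pc_j)^2},
\]
which is \eqref{Rres} with the residues evaluated.
\end{proof}

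\subsection{The constant $1/2$}

\begin{lemma}\label{half}
Let $N\geq2$ and let $B$ have distinct positive eigenvalues. If $F'(p_*)=0$ for some $p_*\in(0,1)$, then
\[
R(B)\leq\log F(p_*)+\tfrac12.
\]
\end{lemma}

\begin{proof}
Let $\mathbb H$ be the open upper half-plane. Put $\kappa_j=c_j/(1+p_*c_j)$. These numbers sum to zero and are not all zero. For $q\in\mathbb H$ and $\zeta=q-p_*$, define with principal logarithms:
\begin{equation}\label{Lambda}
\Lambda(q)=-\sum_j\log(1+\kappa_j\zeta)=\zeta\,h(\zeta),\qquad
h(\zeta)=\sum_j\kappa_j^2\int_0^1\frac{t\,\zeta}{1+t\kappa_j\zeta}\,dt.
\end{equation}
The second equality uses $\sum_j\kappa_j=0$. Since $h$ maps $\mathbb H$ into itself, so does
\[
\varphi(q)=\sqrt{\zeta}\,\sqrt{h(\zeta)}.
\]
We have $F(q)=F(p_*)e^{-\varphi(q)^2}$. Let $I\supset[0,1]$ be the open interval between the two zeros of $F$ adjacent to $p_*$. The function $\varphi$ extends analytically across $I$ and is real there, with $\varphi(p_*)=0$ and $\varphi'(p_*)>0$.

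\emph{The contour.} For small $y>0$, the equation $\varphi(q(y))=iy$ defines an arc in $\mathbb H$ starting at $p_*$. Along it,
\[
\Lambda(q(y))=-y^2,\qquad F(q(y))=F(p_*)e^{y^2}.
\]
The arc continues to all $y>0$, for three reasons. It stays bounded while $y$ is bounded. It meets no critical point, because all zeros of $F'$ are real. Finally, it cannot approach the real axis at a positive value of $y$: the boundary value of $\Lambda$ is nonnegative on $I$, infinite at the zeros of $F$, and non-real at every other real point.

The arc tends to infinity as $y\to\infty$. Let $\Gamma$ be its union with its complex conjugate, oriented from the lower half-plane to the upper one. This simple curve crosses the real axis only at $p_*$.

\emph{A positive representation.} Fix $p\in(0,1)$ with $p\neq p_*$, and close $\Gamma$ to the left. This encloses the negative zeros of $F$. If $p<p_*$, it also encloses the pole $q=p$, where $F(p)/[F(q)(p-q)^2]$ has residue $-F'(p)/F(p)$. Thus \eqref{Rres} becomes
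\[
R(B)=\log F(p_*)+\int_0^1dp\;\frac{F(p)}{2\pi i}\int_\Gamma\frac{dq}{F(q)(p-q)^2}.
\]
Integrate by parts along $\Gamma$, using $1/F=e^{-y^2}/F(p_*)$, and combine the two conjugate halves. The resulting integrand is positive, so the order of integration can be exchanged:
\begin{equation}\label{harm}
R(B)-\log F(p_*)=\int_0^\infty2ye^{-y^2}u(q(y))\,dy,\qquad
u(q)=\frac1\pi\int_0^1\frac{\operatorname{Im}q}{|p-q|^2}\,e^{-\varphi(p)^2}dp.
\end{equation}

\emph{The comparison.} We now argue as in L\"owner's lemma on harmonic measure. Let $v$ be the Poisson extension to $\mathbb H$ of the function $e^{-x^2}$ on $\mathbb R$. Both $u$ and $v\circ\varphi$ are bounded and harmonic in $\mathbb H$. They have the same boundary values on $(0,1)$. Outside $[0,1]$, the boundary value of $u$ is zero, whereas $v\circ\varphi$ is positive throughout $\mathbb H$. The maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, gives $u\leq v\circ\varphi$. Therefore
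\[
R(B)-\log F(p_*)\leq\int_0^\infty2ye^{-y^2}v(iy)\,dy
=\frac2\pi\int_0^\infty\!\!\int_{-\infty}^\infty\frac{y^2}{x^2+y^2}\,e^{-x^2-y^2}dx\,dy=\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
The case $N=1$ is trivial. By continuity, we may assume that each $A_k$ has distinct eigenvalues. Take $g,w_k,r_k$ from Lemma~\ref{free}. Apply Lemma~\ref{remove} with $r=r_k$ for $k=K,K-1,\dots,2$, each time conditioning on the remaining unitary matrices. Since $\sum_{k\geq2}r_k=w_1$, we get
\[
\Phi\leq\log\det(A_1+w_1)+\sum_{k=2}^KR(A_k/r_k).
\]
For $B=A_k/r_k$, the point $p_*=gr_k$ lies in $(0,1)$. By \eqref{sub},
\[
F(p_*)=\prod_ig(a_{ki}+w_k),\qquad
p_*\frac{F'(p_*)}{F(p_*)}=\sum_i\frac{a_{ki}-r_k}{a_{ki}+w_k}=N-(r_k+w_k)Ng=0.
\]
Lemma~\ref{half} now gives
\[
\Phi\leq\sum_i\log(a_{1i}+w_1)+\sum_{k\geq2}\sum_i\log[g(a_{ki}+w_k)]+\frac{K-1}2.
\]
By \eqref{Psi}, the right side is $\Psi+(K-1)/2$.
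\end{proof}

\section{Optimality and consequences for transport}\label{cons}

\begin{proof}[Proof of Corollary~\ref{mult}]
Both terms of $D(z)$ are continuous under $(A,B)\mapsto(A+\epsilon,B+\epsilon)$, so we may take $A$ and $B$ invertible. Then
\[
\log\det(1+zT)=\log\det A+\log\det(A^{-1}+zUBU^\dagger).
\]
The same identity holds for free operators, because the Fuglede--Kadison determinant is multiplicative \cite{FK}. For $z>0$, apply Theorem~\ref{main} to $A^{-1}$ and $zB$. For $z<0$, choose $c$ with $|z|\|B\|<c<1/\|A\|$, and apply it to $A^{-1}-c$ and $c+zB$.
\end{proof}

The symmetric cavity $N_1=N_2=n$ shows that $1/2$ is optimal. As $z\to\infty$, we have $D(z)\to\int\log x\,(\rho-\rho_\infty)\,dx$. Selberg's integral \cite{forrester} gives, for the transmission eigenvalues $\lambda_j$,
\[
\Big\langle\prod_{j=1}^n\lambda_j^s\Big\rangle=\prod_{j=1}^n\frac{(j)_n}{(j+s)_n}.
\]
Differentiate at $s=0$, and use $\int\log x\,\rho_\infty\,dx=-2n\log2$. The result is:
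\begin{equation}\label{sharp}
\lim_{z\to\infty}D(z)=2n\Big(\log2-\sum_{j=n+1}^{2n}\frac1j\Big)=\frac12-\frac1{8n}+O(n^{-3}).
\end{equation}
For $z>0$, $D(z)$ is a limit of values of $\Phi-\Psi$ with $K=2$. This completes the proof of Theorem~\ref{main}. Table~\ref{tab} lists a few values.

\begin{table}[htb]
\centering
\begin{tabular}{|c|r|r|c|}
\hline
$n$ & Exact & Large-$N$ formula & Difference \eqref{sharp}\\
\hline
1 & $-1.0000$ & $-1.3863$ & $0.3863$\\
2 & $-2.3333$ & $-2.7726$ & $0.4393$\\
3 & $-3.7000$ & $-4.1589$ & $0.4589$\\
10 & $-13.3754$ & $-13.8629$ & $0.4875$\\
\hline
\end{tabular}
\caption{The mean of $\sum_j\log\lambda_j$ for a cavity with $N_1=N_2=n$.}\label{tab}
\end{table}

For $K=2$, Lemma~\ref{free} gives $w_1=r_2$, $w_2=r_1$ and $g=1/(w_1+w_2)$. Thus $\Psi$ is the value of
\begin{equation}\label{two}
\log\det(A_1+w_1)+\log\det(A_2+w_2)-N\log(w_1+w_2)
\end{equation}
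at its unique stationary point with $w_1,w_2>0$. We give three applications.

\begin{enumerate}
\item \emph{Counting statistics with any number of leads.} Let channel $j$ have occupation $f_j\in(0,1)$ and real counting field $\chi_j$. Collect them in diagonal matrices $f$ and $\chi$. At a given energy, the cumulant generating function of the transferred charge is \cite{levitov}:
\[
\mathcal S=\log\det(1-f+fS^\dagger e^\chi Se^{-\chi})
=\log\det(fe^{-\chi})+\log\det\Big(\frac{1-f}f\,e^\chi+S^\dagger e^\chi S\Big).
\]
In \eqref{two}, put $w_1=e^{\chi_c}$ and $f_c=w_1/(w_1+w_2)$. The free value of $\mathcal S$ becomes the stationary value, in $(f_c,\chi_c)\in(0,1)\times\mathbb R$, of
\[
\mathcal S_\infty=\sum_{j=1}^N\log\big[1+f_j(1-f_c)(e^{\chi_c-\chi_j}-1)+f_c(1-f_j)(e^{\chi_j-\chi_c}-1)\big].
\]
This is the semiclassical action of \cite{NB,pilgram}. Theorem~\ref{main} therefore gives, for all channel numbers, occupations and real counting fields:
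\begin{equation}
\mathcal S_\infty\leq\langle\mathcal S\rangle\leq\mathcal S_\infty+\tfrac12.
\end{equation}

\item \emph{Moments of real order and entropy.} In the setting of Corollary~\ref{mult}, let $\nu$ be the mean eigenvalue counting measure of $T$ minus $N\sigma_A\boxtimes\sigma_B$. Its mass and first moment vanish. For $0<m<1$,
\[
x^m=\frac{m\sin\pi m}\pi\int_0^\infty\log(1+zx)\,z^{-m-1}dz.
\]
For $1<m<2$, the same formula holds with $zx$ subtracted from the logarithm. In both ranges,
\begin{equation}
\int x^m\,d\nu=\frac{m\sin\pi m}\pi\int_0^\infty D(z)\,z^{-m-1}dz.
\end{equation}
Hence $\langle\tr T^m\rangle$ is at least its free value for $0<m\leq1$, and at most its free value for $1\leq m\leq2$. Differentiating at $m=1$ gives $\int x\log x\,d\nu\leq0$.

If $\|A\|\|B\|\leq1$, the argument also applies to $1-T$, since $\int\log(1+z(1-x))\,d\nu=D(-z/(1+z))\geq0$. So the mean entropy $-\langle\tr[T\log T+(1-T)\log(1-T)]\rangle$ is at least its free value.

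\item \emph{Correlated Gaussian channels.} Let $X$ be an $n_1\times n_2$ matrix of independent standard complex Gaussian entries. Let $A$ and $B$ be positive definite, of sizes $n_1$ and $n_2$. The equations
\[
x=\tr B(1+yB)^{-1},\qquad y=\tr A(1+xA)^{-1}
\]
have a unique positive solution. The usual approximation to the mean mutual information \cite{hachem} is $C_\infty=\log\det(1+xA)+\log\det(1+yB)-xy$. For all sizes and all such $A,B$, we have:
\begin{equation}\label{mimo}
C_\infty\leq\langle\log\det(1+A^{1/2}XBX^\dagger A^{1/2})\rangle\leq C_\infty+\tfrac12.
\end{equation}

To prove this, extend $A$ and $NB$ to $N\times N$ matrices $A_N$ and $B_N$ by adding eigenvalues equal to $N^{-3}$. Apply Corollary~\ref{mult} with $z=1$. As $N\to\infty$, the $n_1\times n_2$ corner of $\sqrt N\,U$ converges to $X$ in law, with bounded moments. So the exact side converges to the middle term of \eqref{mimo}.

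For the free side, put $x=w_1$ and $y=N/w_2$ in \eqref{two}, with $A_1=A_N^{-1}$ and $A_2=B_N$. It becomes the stationary value of
\[
\log\det(1+xA_N)+\log\det(1+yB_N/N)-N\log(1+xy/N).
\]
By \eqref{sub}, $r_k+w_k$ is the harmonic mean of the numbers $a_{ki}+w_k$. As $w_k>0$, it follows that $r_k$ lies between the harmonic and arithmetic means of the $a_{ki}$. Hence $x\leq N^{-1}\tr B_N$ and $y\leq\tr A_N$ stay bounded. Every limit point solves the two equations above, so the free side converges to $C_\infty$.
\end{enumerate}

\section{All integer moments for two leads}\label{mom}

We now prove Theorem~\ref{moments}. The coefficients of $P_l^{(\mu,0)}(1-2x)$ in powers of $x$ alternate strictly in sign. As in \cite{vivo}, termwise integration of \eqref{rho} then gives a rational function of the order $s$:
\begin{equation}\label{partial}
M_s=\sum_{j=\mu+1}^{N-1}\frac{(-1)^{j-\mu-1}C_j}{s+j},\qquad C_j>0.
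\end{equation}
Put $\Delta_s=M_s-M_{s+1}$, and define the polynomials
\[
\Pi(s)=M_s\prod_{j=\mu+1}^{N-1}(s+j),\qquad W(s)=\Delta_s\prod_{j=\mu+1}^{N}(s+j).
\]
We use two published properties of the Jacobi unitary ensemble. The first is the recurrence \cite{ledoux,CMOS}:
\begin{equation}\label{ledoux}
(s+2)\big(N^2-(s+1)^2\big)\Delta_{s+1}-(2s+1)\big(N_1^2+N_2^2-s(s+1)\big)\Delta_s+(s-1)(\mu^2-s^2)\Delta_{s-1}=0.
\end{equation}
The second is the reciprocity law of Cunden, Mezzadri, O'Connell and Simm \cite{CMOS}, who identify $W$ with a multiple of a Wilson polynomial:
\begin{equation}\label{recip}
W(-1-s)=W(s).
\end{equation}

The recurrence can be summed once, giving
\begin{equation}\label{summed}
2N_1N_2M_s=(s+1)(N^2-s^2)\Delta_s-(s-1)(\mu^2-s^2)\Delta_{s-1}.
\end{equation}
Indeed, \eqref{ledoux} says that the difference of the two sides has period $1$. Being rational, this difference is constant. It vanishes at $s=1$ by the known values $M_1=N_1N_2/N$ and $\Delta_1=N_1^2N_2^2/[N(N^2-1)]$ of the conductance and shot noise \cite{vivo}.

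\begin{lemma}\label{eps}
For every integer $m\geq1$, the number $\varepsilon_m=(m+1)\Delta_m-(m-1)\Delta_{m-1}$ is positive.
\end{lemma}

\begin{proof}
Clearing denominators in \eqref{summed} gives
\[
2N_1N_2\Pi(s)=(s+1)(N-s)W(s)+(s-1)(s-\mu)W(s-1).
\]
Set $s=-m$ and apply \eqref{recip}:
\[
2N_1N_2\Pi(-m)=(m+1)(m+\mu)W(m)-(m-1)(m+N)W(m-1)=\varepsilon_m\prod_{j=\mu}^N(m+j).
\]
It remains to show that $\Pi(-m)>0$. There are three cases:
\begin{enumerate}
\item If $m\leq\mu$, then $M_{-m}=\int_0^1x^{-m}\rho\,dx>0$, and all the factors $j-m$ are positive.
\item If $\mu<m<N$, then \eqref{partial} gives $\Pi(-m)=(-1)^{m-\mu-1}C_m\prod_{j\neq m}(j-m)$. Exactly $m-\mu-1$ factors of this product are negative.
\item If $m\geq N$, then \eqref{partial} gives $M_{-m}=-\int_1^\infty x^{-m}\rho\,dx<0$, where $\rho$ denotes the polynomial \eqref{rho}. All $2n-1$ factors $j-m$ are negative.\qedhere
\end{enumerate}
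\end{proof}

\begin{proof}[Proof of Theorem~\ref{moments}]
Equation \eqref{summed} reads
\[
2N_1N_2M_m=N^2(m+1)\Delta_m-\mu^2(m-1)\Delta_{m-1}-m^2\varepsilon_m.
\]
Since $M_m^\infty=\lim_{L\to\infty}L^{-1}M_m(LN_1,LN_2)$, the large-$N$ moments satisfy the same equation without its last term. Put $\theta_m=M_m/M_m^\infty$. Subtracting $\theta_m$ times the large-$N$ equation from the exact one gives
\[
N^2(m+1)M^\infty_{m+1}(\theta_m-\theta_{m+1})=\mu^2(m-1)M^\infty_{m-1}(\theta_{m-1}-\theta_m)+m^2\varepsilon_m.
\]
At $m=1$ the first term on the right vanishes. Lemma~\ref{eps} and induction therefore give $\theta_m>\theta_{m+1}$ for all $m\geq1$. Finally, $\theta_1=1$ because $M_1=N_1N_2/N$.
\end{proof}

\section{Conclusions}

For the mean log-determinant of a sum of independently Haar-rotated positive matrices, free probability gives a lower bound in every dimension. With two summands it is never wrong by more than $1/2$, however ill-conditioned the matrices are. Semiclassical counting statistics for unitary cavities with ideal leads, and the standard formula for complex Gaussian channels with separable correlations, thus come with an explicit one-sided error bar, down to a single channel.

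The symmetry class matters. For $\beta=1$ the mean conductance is $N_1N_2/(N+1)$ \cite{beenakker}, so the analogue of $D(z)$ changes sign at $z=0$. We have not treated non-ideal leads. We also leave open whether the constant $(K-1)/2$ can be replaced by $1/2$ when $K\geq3$.

\appendix
\section{The free value}

We prove Lemma~\ref{free}. For each $g>0$, the first equation in \eqref{sub} has a unique solution $w_k(g)>-\min_ia_{ki}$. It is real-analytic in $g$ and the $a_{ki}$, and $w_k'(g)<0$.

Since $1/g$ is the harmonic mean of the numbers $a_{ki}+w_k$, the quantity $r_k(g)=1/g-w_k(g)$ lies between the extreme eigenvalues of $A_k$. Moreover
\[
g\,r_k(g)=\frac1N\sum_i\frac{a_{ki}}{a_{ki}+w_k(g)}
\]
has positive derivative in $g$, and increases from $0$ to $\infty$. So for each $z\geq0$, the equation
\begin{equation}\label{gz}
\frac1g=z+\sum_kr_k(g)
\end{equation}
has a unique solution $g(z)>0$, which is real-analytic in $z$ and the $a_{ki}$. At $z=0$ this proves existence and uniqueness in \eqref{sub}.

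For small $g$, the number $r_k(g)$ is by definition the $R$-transform of $\sigma_{A_k}$ at $-g$. The $R$-transform is additive under free convolution \cite{MS}. Writing $\sigma=\sigma_{A_1}\boxplus\dots\boxplus\sigma_{A_K}$, we conclude that
\[
g(z)=\int\frac{d\sigma(x)}{z+x}
\]
for large $z$. Since $\sigma$ has compact support in $(0,\infty)$, analyticity extends this to all $z\geq0$.

Now let $\Psi(z)$ be the first expression in \eqref{Psi}, evaluated at $g=g(z)$. Using \eqref{sub} and \eqref{gz}, its total differential is
\[
d\Psi=-N\frac{dg}g-Ng\sum_kdr_k+\sum_{k,i}\frac{da_{ki}}{a_{ki}+w_k}
=Ng\,dz+\sum_{k,i}\frac{da_{ki}}{a_{ki}+w_k}.
\]
As $z\to\infty$, we have $zg\to1$ and $g(a_{ki}+w_k)=1+g(a_{ki}-r_k)\to1$. Hence $\Psi(z)-N\log z\to0$, and integration in $z$ gives $\Psi(z)=N\int\log(z+x)\,d\sigma(x)$. Setting $z=0$ proves both formulas in \eqref{Psi}.

\begin{thebibliography}{99}
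\bibitem{beenakker} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).
\bibitem{FS} Y. V. Fyodorov and D. V. Savin, \emph{Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957.
\bibitem{araujo} J. E. F. Ara\'ujo and A. M. S. Mac\^edo, Phys. Rev. B \textbf{58}, R13379 (1998).
\bibitem{vivo} P. Vivo and E. Vivo, \emph{Transmission eigenvalue densities and moments in chaotic cavities from random matrix theory}, arXiv:0801.3026.
\bibitem{novaes1} M. Novaes, Phys. Rev. B \textbf{75}, 073304 (2007).
\bibitem{levitov} L. S. Levitov and G. B. Lesovik, JETP Lett. \textbf{58}, 230 (1993).
\bibitem{voiculescu} D. Voiculescu, Invent. Math. \textbf{104}, 201 (1991).
\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer (2017).
\bibitem{novaes2} M. Novaes, Phys. Rev. B \textbf{78}, 035337 (2008).
\bibitem{MezSimm} F. Mezzadri and N. J. Simm, J. Math. Phys. \textbf{52}, 103511 (2011).
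\bibitem{ledoux} M. Ledoux, Electron. J. Probab. \textbf{9}, 177 (2004).
\bibitem{CMOS} F. D. Cunden, F. Mezzadri, N. O'Connell and N. Simm, \emph{Moments of random matrices and hypergeometric orthogonal polynomials}, Commun. Math. Phys. \textbf{369}, 1091 (2019).
\bibitem{hutnik} O. Hutn\'ik, \emph{Dimension monotonicity in Laguerre ensembles I, II}, arXiv:2608.12147, arXiv:2608.12151.
\bibitem{BES} Z. Bao, L. Erd\H{o}s and K. Schnelli, Adv. Math. \textbf{319}, 251 (2017).
\bibitem{parraud} F. Parraud, Probab. Theory Relat. Fields \textbf{182}, 751 (2022).
\bibitem{hachem} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, IEEE Trans. Inf. Theory \textbf{54}, 3987 (2008).
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Probab. Theory Relat. Fields \textbf{182}, 807 (2022).
\bibitem{GL} L. Gurvits and J. Leake, \emph{Counting matchings via capacity-preserving operators}, Combin. Probab. Comput. \textbf{30}, 956 (2021).
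\bibitem{PV} L. Pastur and V. Vasilchuk, Commun. Math. Phys. \textbf{214}, 249 (2000).
\bibitem{GN} I. M. Gelfand and M. A. Naimark, \emph{Unitary representations of the classical groups}, Trudy Mat. Inst. Steklov \textbf{36} (1950).
\bibitem{KK} M. Kieburg and H. K\"osters, Random Matrices Theory Appl. \textbf{5}, 1650015 (2016).
\bibitem{newman} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121 (1986).
\bibitem{WF} Y. Wei and Y. V. Fyodorov, J. Phys. A \textbf{41}, 502001 (2008).
\bibitem{FK} B. Fuglede and R. V. Kadison, Ann. Math. \textbf{55}, 520 (1952).
\bibitem{forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press (2010).
\bibitem{NB} Yu. V. Nazarov and D. A. Bagrets, Phys. Rev. Lett. \textbf{88}, 196801 (2002).
\bibitem{pilgram} S. Pilgram, A. N. Jordan, E. V. Sukhorukov and M. B\"uttiker, Phys. Rev. Lett. \textbf{90}, 206801 (2003).
\end{thebibliography}

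\end{document}
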